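\documentclass[12pt,oneside]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}

\def\me{\mathrm e}
\def\var{\mathrm{var}}
\def\T{{\mathrm{\scriptscriptstyle T}}}
\def\cD{\mathcal D}
\def\cS{\mathcal S}

\newtheorem{pro}{Proposition}
\newtheorem{cor}{Corollary}

\begin{document}

\begin{titlepage}
\begin{center}
{\Large A short proof of conditional unbiasedness for weighted Mantel--Haenszel estimation in hazard odds models}

\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\paragraph{Abstract.}
In Cox's hazard odds model for discrete-time survival data, Tan (2020) showed that the weighted Mantel--Haenszel
estimating function and its variance estimator are exactly unbiased given the number of events, the risk set, and the covariates.
The original proof expands a fourfold sum and compares its terms according to the pattern of repeated indices.
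We prove the full result by a single cancellation. Take one individual with an event and one without,
and recompute the Mantel--Haenszel sum with each of the two counted both as an event and as a survivor.
The recomputed sum does not depend on which of them had the event, so a suitable signed total of such sums has conditional mean zero.
Up to normalization, this total is the square of the estimating function minus the variance estimator.
The argument also covers the Robins--Breslow--Greenland type of variance estimator and general antisymmetric pairwise estimating functions.
\end{titlepage}

\section{Introduction} \label{sec:intro}

Tied event times are routine when survival outcomes are recorded on a discrete scale.
A standard regression model for such data is the hazard odds model of Cox (1972), which has an unknown baseline odds at every time point.
Conditioning on the number of events removes the baseline, but the conditional likelihood is costly to evaluate when ties are numerous.
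Tan (2020) introduced an explicit alternative, the weighted Mantel--Haenszel estimating function, together with a variance estimator.
The central finite-sample result of that paper, its Proposition~5, states that both are unbiased conditionally on the number of events.

Earlier work on this property falls into three groups.
The first concerns $2\times 2$ tables. There the estimating function of Mantel \& Haenszel (1959) is conditionally unbiased (Breslow 1981),
as are versions with suitable data-dependent weights (Davis 1985) and the variance estimator of Robins et al.~(1986).
Tan (2019) developed a weighted version for two-sample survival data.
The second concerns other pairwise statistics with general covariates (Liang 1987).
Recently, He \& Yan (2026) showed that one such statistic has conditional mean zero and computed its unconditional variance
by an orthogonal decomposition. Their aim is an information bound, and the argument does not involve a variance estimator.
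The third is the calculation in the Supplement of Tan (2020), which is the only earlier proof of the full result known to us.
It expands the square of the estimating function and relates it to the variance estimator through nine auxiliary sums.

We give an elementary proof of the same result, for arbitrary covariate vectors, risk sets, and numbers of ties.
\begin{itemize}
\item We express the difference between the squared estimating function and the variance estimator as one sum over event--survivor pairs.
This identity holds for every data set.

\item We show that the terms in the conditional expectation of that sum cancel in pairs.
The same cancellation gives the mean of the estimating function, and the unbiasedness of the second conditional variance estimator in Tan (2020).
\end{itemize}

Cancellation by exchanging an event with a survivor is an old device, used in the works cited above.
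Obtaining a variance from an antisymmetric function is likewise familiar from the method of exchangeable pairs (Stein 1986; Chatterjee 2005, Section 3.1).
The step that we believe to be new is to evaluate the Mantel--Haenszel sum on \emph{overlapping} sets of events and survivors,
which produces Tan's variance estimator directly.

\section{Data and model} \label{sec:data}

We follow the notation of Tan (2020). Let $(Y_i,\delta_i,X_i)$, $i=1,\ldots,n$, be independent copies of $(Y,\delta,X)$,
comprising a discrete follow-up time, an event indicator, and a covariate vector.
At time points $t_1<\cdots<t_J$, write $R_{ji}=1\{Y_i\ge t_j\}$ and $D_{ji}=1\{Y_i=t_j,\delta_i=1\}$,
and let $T_j=\sum_{i=1}^n R_{ji}D_{ji}$ be the number of events.
Put $R_{j,1:n}=(R_{j1},\ldots,R_{jn})$, $X_{1:n}=(X_1,\ldots,X_n)$, and $x^{\otimes2}=xx^\T$.
The hazard odds model is
\begin{align}
P(Y=t_j,\delta=1 \mid Y\ge t_j, X=x)=\frac{\me^{\beta^*_{0j}+x^\T\beta^*}}{1+\me^{\beta^*_{0j}+x^\T\beta^*}},\quad j=1,\ldots,J. \label{eq:model}
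\end{align}

Fix $j$. Divide the risk set $I=\{i:R_{ji}=1\}$ into the events $\cD=\{i\in I:D_{ji}=1\}$ and the survivors $\cS=I\setminus\cD$, so that $|\cD|=T_j$.
For a coefficient vector $\beta$, let $w_i=\me^{X_i^\T\beta}$ and $\mu=\sum_{i\in I}w_i$.
Under (\ref{eq:model}) with $\beta=\beta^*$, and given $(R_{j,1:n},X_{1:n})$,
the indicators $D_{ji}$, $i\in I$, are independent with odds $\me^{\beta^*_{0j}}w_i$. Hence
\begin{align}
P(\cD=A \mid T_j,R_{j,1:n},X_{1:n})\;\propto\;\prod_{k\in A}w_k,\qquad A\subseteq I,\ |A|=T_j. \label{eq:law}
\end{align}
This is the only consequence of the model that we use. All conditional expectations below are finite sums, so no moment conditions are needed.

\section{Inference in the hazard odds model} \label{sec:inference}

\noindent\textbf{Point and variance estimation}.
The weighted Mantel--Haenszel estimator of Tan (2020) solves $\sum_{j=1}^J\hat\tau_j(\beta)=0$, where
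\begin{align}
\hat\tau_j(\beta)=\frac{1}{n\mu}\sum_{i\in I}\Big\{D_{ji}\sum_{l\in\cS}w_l-(1-D_{ji})w_iT_j\Big\}X_i
=\frac{1}{n\mu}\sum_{i\in\cD}\sum_{l\in\cS}w_l(X_i-X_l). \label{eq:tau}
\end{align}
The variance estimator proposed there for $n^{1/2}\hat\tau_j(\beta)$ is
\begin{align}
\hat\sigma_j(\beta)=\frac{1}{n\mu^2}\Big\{\sum_{i\in\cD}\sum_{l\in\cS}w_iw_l(X_i-X_l)^{\otimes2}+\sum_{i\in I}w_i\,a_ic_i^\T\Big\}, \label{eq:sigma}
\end{align}
where we abbreviate its two inner sums as
\begin{align}
a_i=\sum_{l\in\cS}w_l(X_i-X_l),\qquad c_i=\sum_{k\in\cD}(X_i-X_k),\qquad i\in I. \label{eq:ac}
\end{align}
The matrix $\hat\sigma_j(\beta)$ need not be symmetric. If the risk set is empty, all such statistics are taken to be zero.

\vspace{.1in}
\noindent\textbf{Conditional unbiasedness}.
The result to be proved is the following.

\begin{pro}[Tan 2020, Proposition 5] \label{pro:main}
Under model (\ref{eq:model}), for each $j=1,\ldots,J$,
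\begin{align}
E\{\hat\tau_j(\beta^*)\mid T_j,R_{j,1:n},X_{1:n}\}&=0, \label{eq:mean}\\
E\{\hat\sigma_j(\beta^*)\mid T_j,R_{j,1:n},X_{1:n}\}&=n\,\var\{\hat\tau_j(\beta^*)\mid T_j,R_{j,1:n},X_{1:n}\}. \label{eq:var}
\end{align}
\end{pro}

The double sum in (\ref{eq:tau}) makes sense for any two subsets $A,B\subseteq I$, disjoint or not. Define
\begin{align*}
u_{il}=w_l(X_i-X_l),\qquad U(A,B)=\sum_{i\in A}\sum_{l\in B}u_{il},
\end{align*}
and write $U=U(\cD,\cS)=n\mu\,\hat\tau_j(\beta)$.
For an event $i$ and a survivor $l$, consider the enlarged sets $\cD\cup\{l\}$ and $\cS\cup\{i\}$.
Each contains both individuals, so the two sets no longer record which of $i$ and $l$ had the event.
Part (i) below exploits this symmetry, and part (ii) connects it with the variance estimator.

\begin{pro} \label{pro:pair}
(i) Under model (\ref{eq:model}) with $\beta=\beta^*$, let $f$ be any scalar or vector function of two subsets of $I$,
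possibly depending on $(R_{j,1:n},X_{1:n})$. Then
\begin{align}
E\Big\{\sum_{i\in\cD}\sum_{l\in\cS}u_{il}\,f(\cD\cup\{l\},\cS\cup\{i\})^\T \;\Big|\; T_j,R_{j,1:n},X_{1:n}\Big\}=0. \label{eq:cancel}
\end{align}
(ii) For every data set and every $\beta$,
\begin{align}
\sum_{i\in\cD}\sum_{l\in\cS}u_{il}\,U(\cD\cup\{l\},\cS\cup\{i\})^\T=U^{\otimes2}-n\mu^2\hat\sigma_j(\beta). \label{eq:identity}
\end{align}
\end{pro}

Equations (\ref{eq:mean}) and (\ref{eq:var}) are thus the cases $f=1$ and $f=U(\cdot,\cdot)$ of (\ref{eq:cancel}).
Complete proofs are given in Section~\ref{sec:details}.

\vspace{.1in}
\noindent\textbf{A second variance estimator}.
Tan (2020) also extended the estimator of Robins et al.~(1986) to general covariates. In the notation (\ref{eq:ac}), the extension is
\begin{align}
\tilde\sigma_j(\beta)=\frac{1}{n\mu^2}\sum_{l\in\cS}w_l(a_l+w_lc_l)c_l^\T. \label{eq:robins}
\end{align}
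It arises from (\ref{eq:cancel}) when $i$ and $l$ are both counted as events and neither as a survivor.
We thereby recover the other unbiasedness statements for these variance estimators in Tan (2020), including the identity in Proposition~4(i) there.

\begin{cor} \label{cor:robins}
Under model (\ref{eq:model}), equation (\ref{eq:var}) also holds with $\tilde\sigma_j$ in place of $\hat\sigma_j$.
For either estimator, (\ref{eq:mean}) and (\ref{eq:var}) remain true when $T_j$ is removed from the conditioning.
\end{cor}

\section{Comparison and extension} \label{sec:comparison}

\noindent\textbf{Earlier arguments}.
The proof in Tan (2020) writes $U^{\otimes2}$ as a sum over two pairs of individuals and discards the disjoint pairs, which contribute mean zero.
The rest is sorted into four sums and three transposes, according to the position of the shared indices.
These are multiplied out and regrouped into three sums. The estimator $\hat\sigma_j$ is then split into three more,
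and the conditional expectations are matched one at a time, each by an exchange of an event with a survivor.
In the present proof there are no cases of shared indices and no products of event indicators to simplify,
and the exchange is performed once. The remaining work is a four-term expansion and the symmetry of one matrix.

Proposition~\ref{pro:pair}(i) can be viewed as an individual-level form of the unbiasedness property of Davis (1985),
whose weights for a $2\times2$ table are matched across the exchange of one event (see Tan 2019, Remark 3).
The case $f=1$ is essentially the argument for the mean in Tan (2020) and He \& Yan (2026).
The simplification comes from the choice $f=U(\cdot,\cdot)$ and identity (\ref{eq:identity}).

\vspace{.1in}
\noindent\textbf{Other pairwise estimating functions}.
Except in one step concerning a transpose, the proof uses only that $X_i-X_l$ is antisymmetric in $(i,l)$.

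\begin{cor} \label{cor:general}
Let $g_{il}=-g_{li}$, $i,l\in I$, be vectors determined by $(R_{j,1:n},X_{1:n})$.
Replace every covariate difference $X_i-X_l$ by the corresponding $g_{il}$ in the last expression of (\ref{eq:tau}) and in (\ref{eq:sigma})--(\ref{eq:ac}).
Under model (\ref{eq:model}), equation (\ref{eq:mean}) still holds, and so does (\ref{eq:var}) with $\hat\sigma_j$ replaced by $(\hat\sigma_j+\hat\sigma_j^\T)/2$.
\end{cor}

For example, $g_{il}=(X_i-X_l)/(w_i+w_l)$ makes $U$ the score of the product of pairwise conditional likelihoods
$\prod_{i\in\cD}\prod_{l\in\cS}w_i/(w_i+w_l)$; compare Liang (1987).

\section{Conclusion}

Conditional unbiasedness of the weighted Mantel--Haenszel estimating function and of both variance estimators follows from one cancellation,
applied to three choices of $f$. The two variance estimators differ only in how an event and a survivor are made indistinguishable:
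by counting both on both sides, or by counting both as events.
These are finite-sample statements at the true coefficient vector.
The large-sample results of Tan (2020), including those for the hazard probability model, are separate from them and are not treated here.

\section{Appendix: Technical details} \label{sec:details}

\noindent\textbf{Proof of Proposition~\ref{pro:pair}}.

(i) Write $A^c=I\setminus A$. By (\ref{eq:law}), the expectation is a constant multiple of the sum of
\begin{align*}
\Big(\prod_{k\in A\cup\{l\}}w_k\Big)\,(X_i-X_l)\,f(A\cup\{l\},A^c\cup\{i\})^\T
\end{align*}
over all triples $(A,i,l)$ with $|A|=T_j$, $i\in A$, and $l\in A^c$.
The map $(A,i,l)\mapsto((A\setminus\{i\})\cup\{l\},\,l,\,i)$ pairs off these triples.
It preserves the sets $A\cup\{l\}$ and $A^c\cup\{i\}$ and reverses the sign of $X_i-X_l$. Hence the sum is zero.

(ii) By (\ref{eq:ac}), $U(\{k\},\cS)=a_k$ and $U(\cD,\{k\})=-w_kc_k$ for every $k\in I$.
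Since $U(\cdot,\cdot)$ is additive in each argument, for $i\in\cD$ and $l\in\cS$ we have
\begin{align*}
U(\cD\cup\{l\},\cS\cup\{i\})=U+a_l-w_ic_i-w_i(X_i-X_l).
\end{align*}
Transpose, multiply on the left by $u_{il}$, and sum, using again $\sum_{i\in\cD}u_{il}=-w_lc_l$ and $\sum_{l\in\cS}u_{il}=a_i$.
The left side of (\ref{eq:identity}) becomes
\begin{align}
U^{\otimes2}-\sum_{l\in\cS}w_l\,c_la_l^\T-\sum_{i\in\cD}w_i\,a_ic_i^\T-\sum_{i\in\cD}\sum_{l\in\cS}w_iw_l(X_i-X_l)^{\otimes2}. \label{eq:four}
\end{align}
By (\ref{eq:sigma}), this is $U^{\otimes2}-n\mu^2\hat\sigma_j(\beta)$, provided the first sum equals its transpose.
It does, because averaging over the interchange of $l$ and $r$ and using $c_l-c_r=T_j(X_l-X_r)$ gives
\begin{align}
\sum_{l\in\cS}w_l\,c_la_l^\T=\sum_{l,r\in\cS}w_lw_r\,c_l(X_l-X_r)^\T=\frac{T_j}{2}\sum_{l,r\in\cS}w_lw_r(X_l-X_r)^{\otimes2}. \label{eq:sym}
\end{align}
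{\hfill$\Box$\vspace{.1in}}

\noindent\textbf{Proof of Proposition~\ref{pro:main}}.\;
Set $\beta=\beta^*$, and note that $\mu$ is fixed by the conditioning.
Taking $f=1$ in (\ref{eq:cancel}) gives (\ref{eq:mean}).
Taking $f=U(\cdot,\cdot)$ and using (\ref{eq:identity}) shows that $\hat\sigma_j(\beta^*)$ has the same conditional expectation as
$U^{\otimes2}/(n\mu^2)=n\,\hat\tau_j(\beta^*)^{\otimes2}$. In view of (\ref{eq:mean}), this is (\ref{eq:var}).
{\hfill$\Box$\vspace{.1in}}

\noindent\textbf{Proof of Corollary~\ref{cor:robins}}.\;
Take $f(A,B)=U(A,I\setminus A)$. For $l\in\cS$, additivity and $u_{ll}=0$ give
$U(\cD\cup\{l\},\cS\setminus\{l\})=U+a_l+w_lc_l$. The double sum in (\ref{eq:cancel}) therefore equals
\begin{align*}
U^{\otimes2}-\sum_{l\in\cS}w_lc_l(a_l+w_lc_l)^\T=\{U^{\otimes2}-n\mu^2\tilde\sigma_j(\beta^*)\}^\T,
\end{align*}
and the first assertion follows as above.
For the second, each of $\hat\tau_j$, $\hat\sigma_j-n\hat\tau_j^{\otimes2}$, and $\tilde\sigma_j-n\hat\tau_j^{\otimes2}$, evaluated at $\beta^*$,
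has mean zero given $(T_j,R_{j,1:n},X_{1:n})$, and hence also given $(R_{j,1:n},X_{1:n})$.
{\hfill$\Box$\vspace{.1in}}

\noindent\textbf{Proof of Corollary~\ref{cor:general}}.\;
With $u_{il}=w_lg_{il}$, the derivations of (\ref{eq:cancel}) and (\ref{eq:four}) are unchanged.
Because $c_la_l^\T$ and $a_lc_l^\T$ have the same symmetric part, the symmetric part of (\ref{eq:four}) is
$U^{\otimes2}-n\mu^2(\hat\sigma_j+\hat\sigma_j^\T)/2$, with no need for (\ref{eq:sym}).
Conclude as in the proof of Proposition~\ref{pro:main}.
{\hfill$\Box$}

\vspace{.3in}
\centerline{\bf\Large References}

\begin{description}\addtolength{\itemsep}{-.05in}
\item Breslow, N.E. (1981) Odds ratio estimators when the data are sparse, {\em Biometrika}, 68, 73--84.

\item Chatterjee, S. (2005) {\em Concentration Inequalities with Exchangeable Pairs}, Ph.D.\ thesis, Stanford University, arXiv:math/0507526.

\item Cox, D.R. (1972) Regression models and life tables (with discussion), {\em Journal of the Royal Statistical Society}, Ser.~B, 34, 187--220.

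\item Davis, L.J. (1985) Generalization of the Mantel--Haenszel estimator to nonconstant odds ratios, {\em Biometrics}, 41, 487--495.

\item He, E. and Yan, Z. (2026) How much is lost by conditioning on the number of events? arXiv:2612.40759.

\item Liang, K.-Y. (1987) Extended Mantel--Haenszel estimating procedure for multivariate logistic regression models, {\em Biometrics}, 43, 289--299.

\item Mantel, N. and Haenszel, W. (1959) Statistical aspects of the analysis of data from retrospective studies of disease,
{\em Journal of the National Cancer Institute}, 22, 719--748.

\item Robins, J.M., Breslow, N.E., and Greenland, S. (1986) Estimators of the Mantel--Haenszel variance consistent in both sparse data
and large-strata limiting models, {\em Biometrics}, 42, 311--323.

\item Stein, C. (1986) {\em Approximate Computation of Expectations}, Hayward, CA: Institute of Mathematical Statistics.

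\item Tan, Z. (2019) Analysis of odds, probability, and hazard ratios: From 2 by 2 tables to two-sample survival data, arXiv:1911.10682.

\item Tan, Z. (2020) Consistent and robust inference in hazard probability and odds models with discrete-time survival data, arXiv:2012.03451.
\end{description}

\end{document}
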